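# Globally Optimal Decentralized Regression with Asynchronous Sub-Nyquist Sampling of Persistently Exciting Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gossip-based alternating optimization (AO) jointly estimates a sensor field and unknown sampling offsets. Its known guarantee is convergence to a neighborhood of a local minimum, assuming that the iterates stay in a region of strong convexity. We show that a decentralized spectral initialization and warm-started averaging give linear convergence to the exact global minimum, even with one gossip round per iteration. We assume contractive mixing, a sufficiently long frame that excites the whole band, white noise of any common variance, and a rank and connectivity condition on the sensors. For offsets in the interior of their range, the last condition is necessary for identifiability. Local strong convexity and confinement of the iterates are proved from these assumptions. We also determine the sharp order of the local error floor of the original algorithm.**

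***Index Terms*—decentralized regression, sub-Nyquist sampling, time offsets, gossip, global convergence**

## I. Introduction

Sensors that share no clock sample a field with unknown time offsets. Below the Nyquist rate, these offsets determine how the aliased components are mixed, so they must be estimated together with the field. The resulting least squares problem is non-convex.

Wai and Scaglione [1], [2] proposed to alternate between a gossip-based solution for the field and local gradient steps on the offsets. Suppose that each iteration uses $\ell$ gossip rounds with mixing rate $\lambda$. Then [1, Theorem 1] bounds the limiting squared distance to a local minimum by $O(\lambda^{\ell/2})$. It assumes that the objective is strongly convex on a ball which the iterates never leave.

Gradient tracking removes such error floors [3]–[5], but for general non-convex objectives it guarantees only stationarity. For scalar signals processed centrally, [6] proves generic uniqueness of the offsets and finds them by search, and [7] gives a fast linearization whose robustness to noise is shown by simulation. Guaranteed methods exist for blind gain and phase calibration [8]–[10], where the mixing matrix is known and the phases are common to all snapshots. Neither property holds here. To our knowledge, no earlier polynomial-time method, even a centralized one, is proved to reach the global minimum of the noisy sampling problem of [1].

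Our main result, Theorem 2, gives such a guarantee for identifiable sensor configurations and long, persistently exciting frames. Its bounds are polynomial in the dimensions, the noise level and the condition numbers of the instance. The key step is a quadratic growth inequality that holds over the entire range of offsets.

Sections II and III treat the general regression problem and its local convergence, where the floor $O(\lambda^{\ell/2})$ is improved to the sharp $O(\lambda^{2\ell})$ and then removed. Section IV proves the global result. Section V verifies its hypotheses for generic sensors and stationary Gaussian fields.

## II. Problem Statement

As in [1], $N\ge2$ agents seek to solve

$$\min_{x,\ b\in\mathcal B}\ f(x,b)=\sum_{p=1}^N f_p(x,b_p),\qquad f_p=\|\zeta_p(b_p)-\mathcal H_p(b_p)x\|^2. \tag{1}$$

Here $\mathcal B=\prod_p\mathcal B_p$ is closed and convex. The maps $\zeta_p,\mathcal H_p$ are $C^2$ and known only to agent $p$. Complex vectors are treated as real ones when differentiating.

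Define the statistics $u_p(b_p)=(\mathcal H_p^*\mathcal H_p,\mathcal H_p^*\zeta_p)$, measured in any fixed Euclidean norm. Let $u(b)$ be their stack and $\bar u(b)$ their average, and put $\Psi(G,h)=G^{-1}h$. Following variable projection [11], let $F(b)=\min_xf(x,b)$. Where $\sum_p\mathcal H_p^*\mathcal H_p$ is invertible, the minimizer and the gradient are

$$x(b)=\Psi(\bar u(b)),\qquad \nabla_{b_p}F(b)=\nabla_{b_p}f_p(x(b),b_p). \tag{2}$$

A gossip round multiplies the agents' stacked values by a doubly stochastic matrix $W$ supported on the network. The matrix may vary between rounds, but always satisfies

$$\|W-\mathbf 1\mathbf 1^T/N\|\le\lambda<1. \tag{3}$$

We write $\mathsf G_\ell$ for at least $\ell$ consecutive rounds, and $\eta=\lambda^\ell$.

## III. Gossip-based AO with Warm Starts

### A. Averaging the statistics

**Algorithm 1.** Given $b^0$, set $y^0=\mathsf G_{\ell_0}u(b^0)$. For $t=0,1,\dots$, agent $p$ computes

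$$x_p^t=\Psi(y_p^t),\qquad b_p^{t+1}=\mathcal P_{\mathcal B_p}\big(b_p^t-\beta\nabla_{b_p}f_p(x_p^t,b_p^t)\big), \tag{4}$$

where $\mathcal P$ denotes projection. The network then computes

$$y^{t+1}=\begin{cases}\mathsf G_\ell\, u(b^{t+1})&\text{(cold mode)},\\ \mathsf G_\ell\big(y^t+u(b^{t+1})-u(b^t)\big)&\text{(warm mode)}.\end{cases} \tag{5}$$

The cold mode is the algorithm of [1]. The warm mode applies dynamic average consensus [12] to the statistics, as [3], [4] do to gradients.

### B. Local convergence

**Assumption 1.** The point $b^\star$ minimizes $F$ on $\mathcal U=\{b\in\mathcal B:\|b-b^\star\|\le R\}$. On $\mathcal U$, the matrix $\sum_p\mathcal H_p^*\mathcal H_p$ is invertible and $\mu I\preceq\nabla^2F\preceq L_FI$, with $\mu,R>0$.

Put $x^\star=x(b^\star)$ and $g(y,b)=(\nabla_{b_p}f_p(\Psi(y_p),b_p))_p$. By compactness, there are $L\ge\max\{1,L_F\}$ and $\rho\in(0,1]$ with the following properties on $\mathcal U$. We have $\|u\|,\|\nabla F\|\le L$, and $u(\cdot),x(\cdot)$ are $L$-Lipschitz. Whenever $c=\|y-\mathbf 1\bar u(b)\|\le\rho$, each $\Psi(y_p)$ is defined and

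$$\|\Psi(y_p)-x(b)\|\le Lc,\qquad \|g(y,b)-\nabla F(b)\|\le Lc. \tag{6}$$

**Theorem 1.** *Let (3) and Assumption 1 hold. Write $e_t=\|b^t-b^\star\|$, and suppose $e_0\le R/2$ and $0<\beta\le1/L_F$.*

*(a) In cold mode, if $\ell_0\ge\ell$ and $\eta\le\min\{\rho/L,\ \mu R/(2L^2)\}$, then*

$$e_t\le(1-\beta\mu)^te_0+L^2\eta/\mu,\qquad \|x_p^t-x^\star\|\le Le_t+L^2\eta. \tag{7}$$

*The order $\eta$ of this floor cannot be improved.*

*(b) In warm mode, suppose*

$$\beta\eta\le\frac{\rho\mu^3(1-\eta)^2}{24L^6},\qquad \lambda^{\ell_0}\le\min\Big\{\frac\rho L,\frac{\mu R(1-\eta)}{4L^2}\Big\}. \tag{8}$$

*With $\kappa=\frac12\min\{\beta\mu,1-\eta\}$ and $\alpha=4\beta L^2/(\mu(1-\eta))$,*

$$e_t\le R(1-\kappa)^{t/2},\qquad \|x_p^t-x^\star\|\le LR(1+\alpha^{-1/2})(1-\kappa)^{t/2}. \tag{9}$$

*Proof.* Let $c_t=\|y^t-\mathbf 1\bar u(b^t)\|$ and $g^t=g(y^t,b^t)$. Optimality gives $b^\star=\mathcal P_{\mathcal B}(b^\star-\beta\nabla F(b^\star))$. As long as $b^t\in\mathcal U$ and $c_t\le\rho$, we have $\|x_p^t-x^\star\|\le L(e_t+c_t)$ and

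$$\|b^t-\beta g^t-b^\star+\beta\nabla F(b^\star)\|\le(1-\beta\mu)e_t+\beta Lc_t. \tag{10}$$

(a) Here $c_t\le L\eta\le\rho$, so $e_{t+1}\le(1-\beta\mu)e_t+\beta L^2\eta$. Induction gives (7) and $e_t\le R$.

For sharpness, take $N=2$ and $f_p=(x-(-1)^p)^2+(x-b_p)^2$ with $\mathcal B=\mathbb R^2$. Then $b^\star=0$, $\mu=1$ and $L_F=2$. Let $W$ have eigenvalue $\lambda$ on $(1,-1)^T$, use exactly $\ell$ rounds, and start at $b^0=0$. The iterates are $b^t=(-v_t,v_t)$, where

$$v_{t+1}=v_t-2\beta\big(v_t-\eta(1+v_t)/2\big).$$

Hence $v_t\to\eta/(2-\eta)$.

(b) Put $V_t=e_t^2+\alpha c_t^2$. Since $c_0\le L\lambda^{\ell_0}$ and $\beta\le1/\mu$, (8) gives $c_0\le\rho$ and $V_0\le R^2$. Assume these two bounds at time $t$, and let

$$d_t=b^t-b^{t+1}-\beta(g^t-\nabla F(b^\star)).$$

Firm nonexpansiveness of the projection, (10) and convexity of the square yield

$$e_{t+1}^2+\|d_t\|^2\le(1-\beta\mu)e_t^2+\tfrac14\alpha(1-\eta)c_t^2\le V_t. \tag{11}$$

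Thus $b^{t+1}\in\mathcal U$.

The average of $y^t$ is always $\bar u(b^t)$. Therefore $c_{t+1}\le\eta(c_t+L\Delta_t)$, where $\Delta_t=\|b^{t+1}-b^t\|$. Since $\Delta_t\le\beta\|g^t\|\le2\beta L$, (8) implies $c_{t+1}\le\rho$.

We also have $\Delta_t\le\|d_t\|+\beta L(e_t+c_t)$. With $a=3\eta^2L^2/(1-\eta)$, this gives

$$c_{t+1}^2\le\eta c_t^2+a\big(\|d_t\|^2+\beta^2L^2e_t^2+\beta^2L^2c_t^2\big).$$

By (8), $\alpha a\le\mu^2/(2L^2)\le1$. Consequently $\alpha a\beta^2L^2\le\beta\mu/2\le\alpha(1-\eta)/8$. Multiplying the last display by $\alpha$ and adding the first inequality of (11) gives $V_{t+1}\le(1-\kappa)V_t$. This closes the induction and proves (9). ∎

Bounds $m_oI\preceq\nabla^2f\preceq M_oI$ near a local minimum pass to the Schur complement $\nabla^2F$. In the setting of Section II, the hypotheses of [1, Theorem 1] therefore imply Assumption 1. For large $\ell$, that theorem eventually places $b^t$ within $R/2$ of $b^\star$, and part (a) then sharpens its squared error to $O(\lambda^{2\ell})$.

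## IV. Global Regression under Asynchronous and sub-Nyquist Sampling

### A. Formulation and identifiability

Let $x_c$ be an $n$-dimensional field bandlimited to $[-\pi,\pi)$. Sensor $p$ records

$$\zeta_p[i]=H_px_c(iA_p-b_p^\circ)+w_p[i], \tag{12}$$

where $w_p$ is noise. The $m_p\times n$ matrix $H_p$ and the integer $A_p\ge1$ are known. The true offsets $b^\circ$ lie in $\mathcal B=\{0\}\times[-B,B]^{N-1}$, with $B>0$ arbitrary. We always fix $b_1=0$ and differentiate only in $b_2,\dots,b_N$.

Put $A=\operatorname{lcm}(A_1,\dots,A_N)$, $Q_p=A/A_p$, $r=An$ and $d=\sum_pQ_pm_p$. For $0\le k<K$, let $\nu_k=-\pi+2\pi k/(AK)$. Sensor $p$ computes the polyphase transform

$$z_{p,k}=\Big(K^{-1/2}\sum_{i=0}^{K-1}\zeta_p[Q_pi+l]\,e^{-j\nu_k(Ai+lA_p)}\Big)_{0\le l<Q_p}. \tag{13}$$

The $A$ frequencies $\nu_k+2\pi a/A$ are mixed by $e^{-j\nu_kb_p}M_p(b_p)$, where

$$M_p(b_p)=\big[e^{j2\pi a(lA_p-b_p)/A}\big]_{0\le l<Q_p,\ 0\le a<A}\otimes H_p. \tag{14}$$

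Stack these into $z_k\in\mathbb C^d$ and $M(b)\in\mathbb C^{d\times r}$. Let $D(v)=\operatorname{blkdiag}(e^{-jv_p}I)$ and $H(b,\nu)=D(\nu b)M(b)$. The regression problem is

$$\min_{x_k\in\mathbb C^r,\ b\in\mathcal B}\ \frac1K\sum_k\|z_k-H(b,\nu_k)x_k\|^2. \tag{15}$$

For even $K$, this is problem (23) of [1] in Fourier coordinates, with neither tapering nor zero padding. Sequences carry the norm $\|x\|^2=K^{-1}\sum_k\|x_k\|^2$.

Let $P(b)$ be the orthogonal projector onto the range of $M(b)$, and let $P(b,\nu)=D(\nu b)P(b)D(\nu b)^*$. Whatever the rank of $M(b)$,

$$F(b)=\frac1K\sum_kz_k^*\big(I-P(b,\nu_k)\big)z_k. \tag{16}$$

Partition $P^\circ=P(b^\circ)$ into blocks by sensor. The *coupling graph* has weights $\omega_{pq}=\|P^\circ_{pq}\|_F^2$. It is unrelated to the communication graph. Let $\gamma$ be the second smallest eigenvalue of its Laplacian, and let $s=\min_{\|v\|=1}\|M(b^\circ)v\|$.

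**Assumption 2.** We have $s>0$ and $\gamma>0$.

Connectivity of this graph is a block version of the indecomposability condition used for gain calibration in [8]. The assumption cannot be dropped.

**Observation 1.** *Suppose $|b_p^\circ|<B$ for all $p$ and Assumption 2 fails. Then any data of the form $z_k=H(b^\circ,\nu_k)x_k$ have infinitely many exact fits in (15).*

*Proof.* If $s=0$, add null vectors to $x_k$. Otherwise, let $S$ be a component of the coupling graph that excludes sensor 1. The range of $M(b^\circ)$ is the direct sum of the ranges of its row blocks on $S$ and on $S^c$.

Add a small $\tau$ to all offsets in $S$. By (14), this multiplies the block on $S$ from the right by a unitary matrix. The new range of $M$ lies in the same direct sum, and equals it because the rank is still $r$. This space is invariant under $D(\nu\tau\mathbf 1_S)$. Hence the range of $H(b,\nu)$ is unchanged for every $\nu$. ∎

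Let $\Lambda\ge2$ be an upper bound on

$$d,\quad r,\quad B,\quad \max_p\|H_p\|,\quad 1/s,\quad 1/\gamma,\quad \sigma,$$

where $\sigma\ge0$ is the noise level. Note that $N,A\le\Lambda$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. A quantity is *small* if it is at most $\Lambda^{-c}$ for a sufficiently large absolute $c$. In particular, nothing hidden by this notation depends on $K$ or on the network.

Partition the indices $k$ into consecutive blocks $I_i$ with $J\le|I_i|<2J$. Let $\nu^{(i)}$ be the first frequency of block $i$.

**Assumption 3** (persistent excitation with tolerance $\varepsilon$). We have $J\le\varepsilon K$. For each block there is a matrix $\Sigma_i$ with $\Lambda^{-1}I\preceq\Sigma_i\preceq\Lambda I$ and

$$\Big\|\frac1{|I_i|}\sum_{k\in I_i}z_kz_k^*-H(b^\circ,\nu^{(i)})\Sigma_iH(b^\circ,\nu^{(i)})^*-\sigma^2I\Big\|\le\varepsilon. \tag{17}$$

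This is a deterministic condition on the data. Section V derives it from (12) for Gaussian fields, including the leakage caused by a finite frame. The agents know $N$, $A$, $B$ and the bounds $\Lambda,\lambda$. They need not know $\Sigma_i$ or $\sigma$.

### B. Initialization and global convergence

The signal subspace at frequency $\nu$ is $D(\nu b^\circ)$ applied to a subspace that does not depend on $\nu$. Comparing two frequencies therefore eliminates the unknown matrix $M(b^\circ)$. The comparison is in the spirit of ESPRIT [13], and we extract the phases by eigenvector synchronization [14].

Put $\theta_0=1/(A+B)$. Choose two blocks, relabeled 1 and 2, with $\theta=\nu^{(2)}-\nu^{(1)}\in[\theta_0/2,\theta_0]$. They exist when $\varepsilon$ is small. Let $Y_i=|I_i|^{-1/2}[z_k]_{k\in I_i}$, whose row block $Y_{i,p}$ is held by agent $p$. For Hermitian $X$, let $\phi(X)$ replace the $r$ largest eigenvalues by their inverse square roots and the others by zero.

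**Algorithm 2.** Each sum below is estimated by $\ell_0$ gossip rounds followed by multiplication by $N$. Every agent uses its own estimates.

1. Estimate $X_i=\sum_pY_{i,p}^*Y_{i,p}$ for $i=1,2$. Agent $p$ forms $U_{i,p}=Y_{i,p}\phi(X_i)$ and $\psi_p=\operatorname{vec}(U_{1,p}^*U_{2,p})/\|U_{1,p}\|_F$.
2. Estimate $T=\sum_p\psi_p\psi_p^*$. Also estimate $\psi_1$, as a sum to which only agent 1 contributes.
3. Let $\Pi$ be the projector onto the leading eigenvector of $T$. Agent $p$ sets $b_p^0=\mathcal P_{\mathcal B_p}\big(-\theta^{-1}\arg(\psi_1^*\Pi\psi_p)\big)$.

**Theorem 2.** *There are absolute constants $C,C'$ such that the following holds under (3), Assumption 2, and Assumption 3 with $\varepsilon\le\Lambda^{-C}$.*

*(a) Problem (15) has a unique global minimizer $(x^\star,b^\star)$, and $\|b^\star-b^\circ\|\lesssim\varepsilon$.*

*(b) Take any $\ell\ge1$. Set $\beta=\Lambda^{-C}(1-\eta)^2$, and choose $\ell_0$ with $\lambda^{\ell_0}\le\Lambda^{-C}(1-\eta)$. Then Algorithm 2 followed by Algorithm 1 in warm mode is well defined, and for all $t\ge0$,*

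$$\|b^t-b^\star\|+\max_p\|x_p^t-x^\star\|\le\frac{\Lambda^{C'}}{\sqrt{1-\eta}}\exp\big(-\Lambda^{-C'}(1-\eta)^2t\big). \tag{18}$$

With $\ell=\lceil1/(1-\lambda)\rceil$, accuracy $\varepsilon'\le1/2$ thus takes $\lesssim(1-\lambda)^{-1}\log(1/\varepsilon')$ rounds in total. For $J\le K^{1/4}$, every message has $O(Kr+r^2)$ entries.

### C. Proof of Theorem 2

Throughout, Assumptions 2 and 3 hold and $\varepsilon$ is small. For $k\in I_i$, put $S_k=H(b^\circ,\nu_k)\Sigma_iH(b^\circ,\nu_k)^*+\sigma^2I$, and define

$$\bar F(b)=\frac1K\sum_k\operatorname{tr}\big[(I-P(b,\nu_k))S_k\big].$$

This function need not be unimodal. For two identical scalar Nyquist-rate sensors with $H_p=\Sigma_i=1$, it tends to $\sigma^2+1-\operatorname{sinc}(b_2-b_2^\circ)$ as $K\to\infty$. It nevertheless has a quadratic lower bound.

**Lemma 1.** *There is $\mu\gtrsim1$ such that, whenever $\|b-b^\circ\|_\infty\le2B$,*

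$$\bar F(b)-\bar F(b^\circ)\ge\mu\|b-b^\circ\|^2. \tag{19}$$

*Proof.* We have $\bar F(b^\circ)=\sigma^2(d-r)$, $\operatorname{rank}P(b)\le r$, and $S_k\succeq\Lambda^{-3}P(b^\circ,\nu_k)+\sigma^2I$. Put $v=b^\circ-b$ and $\bar P=K^{-1}\sum_kD(\nu_kv)P^\circ D(\nu_kv)^*$. Then

$$\bar F(b)-\bar F(b^\circ)\ge\Lambda^{-3}\big(r-\operatorname{tr}[P(b)\bar P]\big)\ge\tfrac12\Lambda^{-3}\big(r-\|\bar P\|_F^2\big).$$

The second step uses $2\operatorname{tr}[P(b)\bar P]\le\|P(b)\|_F^2+\|\bar P\|_F^2$. It removes all dependence on $M(b)$, which may be singular.

Let $\chi(\tau)=K^{-1}\sum_ke^{-j\nu_k\tau}$. Since $\sum_{p,q}\omega_{pq}=r$,

$$r-\|\bar P\|_F^2=\sum_{p,q}\omega_{pq}\big(1-|\chi(v_p-v_q)|^2\big).$$

Moreover,

$$1-|\chi(\tau)|^2=K^{-2}\sum_{k,l}\big(1-\cos((\nu_k-\nu_l)\tau)\big).$$

Keep only the pairs with $\theta_0/4\le\nu_k-\nu_l\le\theta_0/2$. They form a fraction $\gtrsim1$ of all pairs, because the grid has spacing at most $2\pi\varepsilon$ and fills an interval of length $2\pi/A\ge2\pi\theta_0$. For $|\tau|\le4B$, their cosine arguments lie in $[-2,2]$, where $1-\cos y\ge2y^2/\pi^2$. Hence $1-|\chi(\tau)|^2\gtrsim\tau^2$.

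Finally, let $\bar v$ be the mean of $v$. Since $v_1=0$,

$$\sum_{p,q}\omega_{pq}(v_p-v_q)^2\ge2\gamma\|v-\bar v\mathbf 1\|^2\ge2\gamma\|v\|^2/N.\qquad∎$$

**Lemma 2.** *The function $F$ has a unique minimizer $b^\star$ on $\mathcal B$. Assumption 1 holds there with $\mu,R\gtrsim1$ and $L_F\lesssim1$. Furthermore, $b^\circ\in\mathcal U$, $\sigma_{\min}(M)\ge s/2$ on $\mathcal U$, and*

$$\|b^\star-b^\circ\|\le\|\nabla F(b^\circ)\|/\mu\lesssim\varepsilon. \tag{20}$$

*Proof.* Suppose a matrix function $\Theta(\nu)$ and its derivative have norm $\lesssim1$. Then

$$\Big|K^{-1}\sum_k\operatorname{tr}\big[\Theta(\nu_k)(z_kz_k^*-S_k)\big]\Big|\lesssim\varepsilon. \tag{21}$$

Indeed, (17) gives $K^{-1}\sum_k\|z_k\|^2\lesssim1$, and $|\nu_k-\nu^{(i)}|\le4\pi\varepsilon$ on block $i$. Replacing $\nu_k$ by $\nu^{(i)}$ in $\Theta$ and $S_k$ therefore costs $\lesssim\varepsilon$, and (17) bounds what remains.

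On $\mathcal B$ we have $\|\partial_\nu P(b,\nu)\|\le2B$, regardless of rank. So (21) gives $\sup_{\mathcal B}|F-\bar F|\lesssim\varepsilon$.

On a ball about $b^\circ$ of radius $\gtrsim1$, we have $\sigma_{\min}(M(b))\ge s/2$. There $P(b)=M(M^*M)^{-1}M^*$, so all derivatives of $P(b,\nu)$ of order at most three are $\lesssim1$. On this ball, (21) shows that the gradients and Hessians of $F$ and $\bar F$ differ by $\lesssim\varepsilon$.

Lemma 1 gives $\nabla\bar F(b^\circ)=0$ and $\nabla^2\bar F(b^\circ)\succeq2\mu I$. Using the bound on third derivatives, choose $R\gtrsim1$, independently of $\varepsilon$, such that $\|b-b^\circ\|\le2R$ lies within that ball and implies $\nabla^2\bar F(b)\succeq\frac32\mu I$. For small $\varepsilon$, it also implies $\mu I\preceq\nabla^2F(b)\preceq L_FI$ with $L_F\lesssim1$.

If $b\in\mathcal B$ and $\|b-b^\circ\|>R/4$, then for small $\varepsilon$,

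$$F(b)-F(b^\circ)\ge\mu R^2/16-2\sup_{\mathcal B}|F-\bar F|>0.$$

The rest of $\mathcal B$ is compact and convex, and $F$ is strongly convex on it. This proves existence, uniqueness and the claims about $\mathcal U$. Strong convexity and optimality give $\mu\|b^\circ-b^\star\|^2\le\langle\nabla F(b^\circ),b^\circ-b^\star\rangle$, which yields (20). ∎

**Lemma 3.** *If $\lambda^{\ell_0}$ is small, Algorithm 2 is well defined and $\|b^0-b^\circ\|\lesssim\varepsilon+\lambda^{\ell_0}$.*

*Proof.* We use a standard perturbation fact. Let $X\succeq0$ have norm $\lesssim1$, and let a leading group of its eigenvalues be separated from the others and from zero by $\gtrsim1$. A small Hermitian perturbation $E$ changes the associated projector, and the inverse square root on that group, by $\lesssim\|E\|$ in operator norm. To see this, write both as Cauchy integrals over a rectangle at distance $\gtrsim1$ from the spectrum and from zero, and apply the resolvent identity. The bound is independent of the size of $X$.

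*Exact sums.* Stack the $U_{i,p}$ into $U_i$. Then $U_iU_i^*$ is the leading rank-$r$ projector of $Y_iY_i^*$. The model covariance in (17) has a gap of at least $\Lambda^{-3}$ after its $r$th eigenvalue. Hence

$$\|U_iU_i^*-P(b^\circ,\nu^{(i)})\|\lesssim\varepsilon.$$

Put $\omega_p=\sum_q\omega_{pq}=\operatorname{tr}P^\circ_{pp}$. Then $\sum_p\omega_p=r$, and testing the Laplacian on a coordinate vector gives $\omega_p\ge\gamma/2$. The Gram matrix $\Gamma_{qp}=\psi_q^*\psi_p$ has entries

$$\Gamma_{qp}=\frac{\operatorname{tr}[(U_1U_1^*)_{qp}(U_2U_2^*)_{pq}]}{\sqrt{\operatorname{tr}(U_1U_1^*)_{pp}\ \operatorname{tr}(U_1U_1^*)_{qq}}}.$$

It is therefore within $\lesssim\varepsilon$ of

$$\Gamma^\circ_{qp}=e^{j\theta(b_q^\circ-b_p^\circ)}\,\omega_{pq}/\sqrt{\omega_p\omega_q}.$$

Up to a diagonal unitary conjugation, $\Gamma^\circ$ is the normalized adjacency matrix of the coupling graph. Its largest eigenvalue is 1, and by the min-max principle the next is at most $1-\gamma/r$. Its leading projector has entries $e^{j\theta(b_q^\circ-b_p^\circ)}\sqrt{\omega_p\omega_q}/r$.

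The matrices $T$ and $\Gamma$ have the same nonzero eigenvalues. By the singular value decomposition of $[\psi_1,\dots,\psi_N]$, the number $\psi_1^*\Pi\psi_p$ is $\lambda_{\max}(\Gamma)$ times entry $(1,p)$ of the leading projector of $\Gamma$. Thus

$$\big|\psi_1^*\Pi\psi_p-e^{-j\theta b_p^\circ}\sqrt{\omega_1\omega_p}/r\big|\lesssim\varepsilon. \tag{22}$$

*Gossip errors.* Since $\|Y_i\|_F\lesssim1$, each estimate of $X_i$ has error $\lesssim\lambda^{\ell_0}$. The matrix $X_i$ has $r$ eigenvalues at least $\sigma^2+\Lambda^{-3}-\varepsilon$, and any others are at most $\sigma^2+\varepsilon$. So each $U_{i,p}$ has Frobenius error $\lesssim\lambda^{\ell_0}$. The same holds for $\psi_p$, because $\|U_{1,p}\|_F^2\ge\gamma/4$.

As $\|\psi_p\|\lesssim1$, the estimates of $T$ and $\psi_1$ also have error $\lesssim\lambda^{\ell_0}$. The spectral gap of $T$ transfers this bound to $\Pi$. Hence (22) holds at every agent with $\varepsilon+\lambda^{\ell_0}$ on the right.

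The target in (22) has modulus at least $\gamma/(2r)$ and argument in $(-1,1)$. Taking arguments, dividing by $\theta\gtrsim1$ and projecting proves the lemma. ∎

*Completion of the proof.* Part (a) follows from Lemma 2, since $M(b^\star)$ has full column rank.

For (b), we bound the constants of Theorem 1. The operator $\mathcal H_p^*\mathcal H_p$ acts as $M_p^*M_p$ at every frequency. We store this $r\times r$ matrix once and use its Frobenius norm. The other statistic is the sequence $(e^{j\nu_kb_p}M_p^*z_{p,k})_k$. Both statistics and their derivatives have norm $\lesssim1$.

On $\mathcal U$, the averaged Gram matrix is at least $s^2I/(4N)$. Take $\rho=\min\{1,s^2/(8N)\}$. Within distance $\rho$ of $\bar u(b)$, the map $\Psi$ and its derivative are then $\lesssim1$. Also,

$$\partial_{b_p}f_p=-2\operatorname{Re}\langle z_p-\mathcal H_px,\ \mathcal H_p'x\rangle$$

has size and Lipschitz constant in $x$ that are $\lesssim1$ for $\|x\|\lesssim1$. So we may take $L\lesssim1$.

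The constants $\mu,R,L,\rho$ do not depend on $C$. For $C$ large enough, Lemma 3 gives $e_0\le R/2$, and our parameters satisfy $\beta\le1/L_F$ and (8). Since $\alpha\gtrsim1-\eta$ and $\kappa\gtrsim(1-\eta)^2$, (9) yields (18). ∎

## V. Results for Generic and Random Instances

### A. The number of sensors

**Proposition 1.** *Let $A_p=A$ and $m_p\le n$ for all $p$.*

*(a) Suppose the offsets are distinct modulo $A$. If $\sum_pm_p\ge An+1$, Assumption 2 holds for almost every real or complex $(H_p)_p$. If $\sum_pm_p\le An$, it never holds.*

*(b) Let $m_p=1$, $N\ge An+1$ and $0<\delta\le1/3$. Let the $H_p$ be standard real Gaussian rows, and let $b_p^\circ=\tilde b_p-\tilde b_1$ with $\tilde b_p$ uniform on $[-\frac12,\frac12]$, all independent. With probability at least $1-\delta$,*

$$\max\{\max_p\|H_p\|,\ 1/s,\ 1/\gamma\}\le(N/\delta)^{O(A)}.$$

*Proof.* (a) If $d\le r$, then either $s=0$ or $P^\circ=I$, and the latter gives $\gamma=0$.

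Let $d>r$. Select any $r$ rows and list them sensor by sensor. Assign the coordinate vectors of $\mathbb R^n$ cyclically to the corresponding rows of the $H_p$. Each coordinate goes to $A$ distinct sensors, so the minor splits into $n$ nonsingular Vandermonde blocks. Every maximal minor is thus a nonzero polynomial in $(H_p)_p$, and almost everywhere none vanishes.

A disconnected coupling graph would split the rows into nonempty groups of sizes $d_1,d_2$ whose ranks sum to $r$. This is impossible, since $\min(d_1,r)+\min(d_2,r)>r$.

(b) A common shift multiplies $M$ from the right by a unitary matrix. We may therefore use $M=M(\tilde b)$, whose rows are independent. Fix $r$ rows, including row $p$, and choose a unit vector annihilated by the other $r-1$ and depending only on them. Its product with row $p$ is $H_ph(\xi)$, where $\xi=e^{-j2\pi\tilde b_p/A}$ and $h$ is a vector polynomial of degree below $A$.

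Some coordinate of $h$ has a coefficient of modulus at least $r^{-1/2}$. Factor that coordinate as $c\prod_l(\alpha_l\xi-\alpha_l')$ with $|\alpha_l|+|\alpha_l'|=1$. Then $|c|\ge r^{-1/2}$. For $\tau\le1/2$, each factor has modulus below $\tau$ only on an arc of length $O(\tau)$, which has probability $O(A\tau)$. Also, $|H_ph(\xi)|\ge\tau\|h(\xi)\|$ except with probability $O(\tau)$.

Hence, except with probability $O(rA^2\tau)$, each selected row is at distance at least $r^{-1/2}\tau^A$ from the span of the others. The submatrix then has least singular value at least $s'=\tau^A/r$. Apply this to all $r$-subsets of the sets $\{1,\dots,r,p\}$, $p>r$, with $\tau$ a small constant times $\delta/N^5$. With probability $1-\delta/2$ all these bounds hold, and then $s\ge s'$.

For each set $\{1,\dots,r,p\}$, take a unit vector $y$ supported on it with $y^*M=0$. For $i$ in the set, $|y_i|\|M\|\ge s'\sqrt{1-|y_i|^2}$, so $|y_i|\ge s'/(2\|M\|)$. Let $V=\operatorname{diag}(v)$, with $v$ real and $v_1=0$. Since $y^*V$ is supported on $r$ indices of the set,

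$$s'|y_iv_i|\le\|y^*VM\|\le\|(I-P^\circ)VP^\circ\|_F\,\|M\|.$$

Now $\|(I-P^\circ)VP^\circ\|_F^2=\sum_{p<q}\omega_{pq}(v_p-v_q)^2$. It follows that $\gamma\ge s'^4/(4N\|M\|^4)$. Markov's inequality gives $\|M\|_F^2\le2N^2/\delta$ with probability $1-\delta/2$, which completes the proof. ∎

The experiments in [1] use twelve sensors with $n=6$ and $m_p=A=2$. By part (a), seven generic sensors satisfy Assumption 2, and six never do. Part (b) shows that, for fixed $A$, random scalar sensors are polynomially conditioned even at the threshold $N=An+1$.

### B. Stationary Gaussian fields

**Corollary 1.** *Let (3) and Assumption 2 hold. In (12), let $x_c$ be a zero-mean stationary Gaussian field with*

$$\mathbb E\,x_c(t)x_c(0)^*=\frac1{2\pi}\int_{-\pi}^{\pi}e^{j\Omega t}\Phi(\Omega)\,d\Omega,\qquad \Lambda^{-1}I\preceq\Phi/A\preceq\Lambda I,$$

*where $\Phi$ is measurable. Let the noise be Gaussian, independent of the field, and white across sensors and time with variance $\sigma^2$. Take $0<\delta\le1/3$, $J=\lfloor K^{1/4}\rfloor$ and $K\ge(\Lambda\log(1/\delta))^{C''}$, for a sufficiently large absolute $C''$. With probability at least $1-\delta$, the conclusions of Theorem 2 hold and*

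$$\|b^\star-b^\circ\|+\|x^\star-x(b^\circ)\|\lesssim\log(1/\delta)/\sqrt K.$$

Here $x(b^\circ)$ is the least squares estimate that would be computed if the offsets were known.

*Proof.* Let $\mathcal I=[-\pi,-\pi+2\pi/A)$. For $\nu\in\mathcal I$, put

$$\Sigma(\nu)=A^{-1}\operatorname{blkdiag}_a\Phi(\nu+2\pi a/A),\qquad S(\nu)=H(b^\circ,\nu)\Sigma(\nu)H(b^\circ,\nu)^*+\sigma^2I.$$

Let $E(\nu)$ multiply row block $(p,l)$ by $e^{j\nu lA_p}$. The stacked polyphase samples have lag-$i$ covariance $\frac A{2\pi}\int_{\mathcal I}e^{j\nu Ai}ESE^*\,d\nu$. Since (13) is unitary, the covariance of $z=(z_k)_k$ has operator norm $\lesssim1$. Moreover,

$$\mathbb Ez_kz_k^*=\int_{\mathcal I}\mathcal K_k(\nu)\,E(\nu-\nu_k)S(\nu)E(\nu-\nu_k)^*\,d\nu,$$

where $\mathcal K_k(\nu)=\frac A{2\pi K}\big|\sum_{i=0}^{K-1}e^{j(\nu-\nu_k)Ai}\big|^2$ is the Fejér probability density on $\mathcal I$.

*Bias.* The matrix $\tilde\Sigma_k=\int\mathcal K_k\Sigma$ lies between $\Lambda^{-1}I$ and $\Lambda I$. Since $E$ and $H$ are Lipschitz in $\nu$,

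$$\big\|\mathbb Ez_kz_k^*-H(b^\circ,\nu_k)\tilde\Sigma_kH(b^\circ,\nu_k)^*-\sigma^2I\big\|\lesssim\iota_k:=\int_{\mathcal I}\mathcal K_k(\nu)|\nu-\nu_k|\,d\nu. \tag{23}$$

In the variable $y=A(\nu-\nu_k)$, the density is $O(\min\{K,\ K^{-1}\operatorname{dist}(y,2\pi\mathbb Z)^{-2}\})$. The region $|y|\le\pi$ contributes $O(\log K/K)$ to $\iota_k$. On the rest of the range, $\operatorname{dist}(y,2\pi\mathbb Z)\ge2\pi k'/K$ with $k'=\min(k,K-k)$, so the mass there is $O(1/(1+k'))$. Hence $\sum_k\iota_k=O(\log K)$.

*Fluctuations.* The Hanson–Wright inequality [15] implies the following. For a standard real Gaussian vector $g$, a real symmetric $X$ and $y\ge1$,

$$\Pr\big(|g^TXg-\operatorname{tr}X|>C_0\|X\|_F\,y\big)\le2e^{-y},$$

with $C_0$ absolute. Write $z$ as a linear image of $g$ under a matrix of norm $\lesssim1$. For Hermitian $\Theta_k$, the sum $\sum_kz_k^*\Theta_kz_k$ then deviates from its mean by $\lesssim y(\sum_k\|\Theta_k\|_F^2)^{1/2}$, except with probability $2e^{-y}$.

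Apply this to the $d^2$ real coordinates of each block covariance, and let $\Sigma_i$ be the block average of $\tilde\Sigma_k$. By (23) and a union bound, with probability $1-\delta/2$, Assumption 3 holds with

$$\varepsilon\lesssim\frac{\log(K/\delta)}{\sqrt J}+\frac{\log K}J+\frac JK.$$

This is at most $\Lambda^{-C}$ when $C''$ is large, so Theorem 2 applies.

*Accuracy.* We have $\partial_{b_p}F(b^\circ)=-K^{-1}\sum_kz_k^*\,\partial_{b_p}P(b^\circ,\nu_k)\,z_k$. A differentiable projector satisfies $P(\partial P)P=0$ and $\operatorname{tr}\partial P=0$. The model covariance in (23) therefore contributes nothing to the mean, which is $\lesssim\log K/K$ in modulus. With probability $1-\delta/2$, the deviations for all $p$ are $\lesssim\log(1/\delta)/\sqrt K$. The claim follows from (20) and the Lipschitz bound on $x(\cdot)$. ∎

## VI. Conclusion

For identifiable sensors and long, persistently exciting frames, gossip-based AO with a spectral initialization and warm starts converges linearly to the global minimum of the asynchronous sub-Nyquist regression problem. For the general problem (1), our guarantees remain local. The exponents of $\Lambda$ are not optimized, so the bounds establish polynomial complexity but do not prescribe practical frame lengths or step sizes. Colored noise and fields with spectral gaps are not covered.
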